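# A Problem Kernel with 5k/3 Elements for Hierarchical Tree Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We study polynomial-time preprocessing for M-Hierarchical Tree Clustering, the NP-hard problem of fitting an ultrametric to integer dissimilarities with total error at most $k$. Guo et al. [AAAI 2010] gave a problem kernel with $2k(M+2)$ elements, and Cao and Chen [TAMC 2013] lowered this to $2k$. We obtain a kernel with at most $5k/3$ elements for every $M$. The output is an instance of the same problem, with the same $M$ and no larger $k$. For $M=1$, this also improves the $2k$-vertex kernels for unweighted Cluster Editing.

## 1. Introduction

A hierarchical clustering describes a data set by nested partitions or, equivalently, by an ultrametric. Measured dissimilarities rarely form an ultrametric, so one looks for a closest one. Since this task is NP-hard, it is natural to shrink the input first. We show that one can always shrink it until the optimal error is at least three fifths of the number of remaining elements.

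**Hierarchical Tree Clustering.** A *distance function* on a set $X$ of $n$ elements assigns a value from $\{1,\dots,M+1\}$ to each pair of distinct elements.

**Definition 1.** A distance function $D$ is an *ultrametric* if $D(u,v)\le\max\{D(u,z),D(v,z)\}$ for all distinct $u,v,z$.

M-Hierarchical Tree Clustering is the following problem.

> **Input:** A set $X$, a distance function $D$ on $X$, and an integer $k\ge0$.
> **Question:** Does some ultrametric $D'$ satisfy $\sum_{\{u,v\}}|D(u,v)-D'(u,v)|\le k$?

The case $M=1$ is Cluster Editing.

**Related Work.** Guo et al. [8] gave an $O(3^kn^3)$-time search tree algorithm. They also gave kernels with $O(k^2)$ and with $2k(M+2)$ elements, both computable in $O(Mn^3)$ time. Cao and Chen [3] improved the size to $2k$. To our knowledge, $2k$ is the best published bound even for Cluster Editing [2, 4]. Recent kernels for ultrametric fitting count the number of changed distances instead of the total error [7, 1].

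Several of our tools have predecessors. The use of edge cuts, the exchange that cuts out and reunites a nearly isolated near-clique, and the measure "twice the non-edges plus the cut" are due to Cao and Chen [2, 3]. Our Rule 2 generalizes their replacement of a clique attached to a single vertex [2]. Lemma 2 combines their measure with the removal of conflict-free elements from [8]. Rule 6 is a familiar reduction for matchings. Rule 9 is in the spirit of crown reductions [5], which were applied to Cluster Editing in [6].

**Our Results.** We prove that M-Hierarchical Tree Clustering has a kernel with $5k/3$ elements (Theorem 1). Two obstacles arise below $2k$.

First, a clique attached to a single element may contain a hard instance on its lower levels. Its effect on the rest of the instance then cannot be computed efficiently. We shrink such cliques without computing this effect.

Second, it no longer suffices to split the cost of a cut edge evenly between two clusters. We distribute it by a Hall-type argument, and we show that a reduction rule applies whenever Hall's condition fails.

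**Basic Notation.** We write $A+x$ and $A-x$ for adding and removing an element. The *weight* of a pair is $w(u,v):=M+1-D(u,v)$, and $G$ is the graph of pairs with positive weight. Let $w(A)$ and $\mu(A)$ be the total weight and the number of non-edges inside $A$. Define $w(A,B)$ and $\mu(A,B)$ likewise for the pairs between disjoint sets, and put
$$\sigma(A,B):=w(A,B)-\mu(A,B)\le 2w(A,B)-|A||B|.$$

A *hierarchy* on $S\subseteq X$ is a function $y=M+1-D'$, where $D'$ is an ultrametric on $S$. For each $t\ge1$, the pairs with $y\ge t$ partition $S$ into cliques, the *$t$-classes*. The 1-classes are the *clusters*. The *cost* of $y$ is $\sum|w-y|$, and its *gain* is $w(S)$ minus its cost. Thus, for each $t=1,\dots,y(u,v)$, a pair gains $1$ if $w(u,v)\ge t$ and $-1$ otherwise.

Let $\mathrm{opt}(S)$ be the minimum cost and $g(S)$ the maximum gain. Let $\mathrm{opt}^-(S)$ be the minimum cost for the weights $w^-:=\max\{w-1,0\}$. We use the following immediate facts throughout.

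- *Detaching* $P$ from a cluster $P\cup B$, that is, setting $y=0$ between them, loses at most $\sigma(P,B)$.
- *Merging* clusters, that is, setting $y=1$ between them, gains the number of joined pairs minus twice the number of non-edges among them.
- The best hierarchy with the single cluster $S$ costs $\mu(S)+\mathrm{opt}^-(S)$.

**Kernelization.** A *kernelization* computes in polynomial time an equivalent instance whose size is bounded in terms of $k$ and whose parameter is at most $k$. We call a rule *correct* if it lowers $\mathrm{opt}(X)$ and $k$ by the same amount. By the triangle inequality, it is correct to move weights towards one fixed optimal hierarchy and to lower $k$ by the total change. We then say that $k$ is lowered *accordingly*.

## 2. Branches and Free Elements

A *branch at $x$* is a component of $G-x$ that contains a neighbor of $x$.

**Lemma 1.** *In some optimal hierarchy, all clusters are connected and no cluster meets two branches at the same element.*

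*Proof.* Take an optimal hierarchy $y$ with the most clusters. Its clusters are connected, since otherwise splitting one would gain. Suppose a cluster is $A\cup B+x$, where $A$ and $B$ are nonempty and have no edges between them. Let $v$ maximize $y(x,v)$, say $v\in B$. For $u\in A$, the pair $ux$ gains at most $y(u,x)$, while the non-edge $uv$ gains $-y(u,v)\le-y(u,x)$. So $A$ can be detached without loss, a contradiction. □

The *value* of a set $A$ with respect to $x$ is $p(A):=g(A+x)-g(A)$. We have $0\le p(A)\le w(x,A)$. If $X-x$ is partitioned into $A$ and $R$ with no edges between them, Lemma 1 gives $g(X)=g(A)+g(R)+\max\{p(A),p(R)\}$. Equivalently,
$$\mathrm{opt}(X)=\mathrm{opt}(A+x)+\mathrm{opt}(R+x)+\min\{p(A),p(R)\}.\tag{1}$$

A *petal* is a branch that is a clique. A branch $A$ at $x$ is *perfect* if $\mathrm{opt}(A+x)=0$. In that case $A+x$ is a clique and $p(A)=w(x,A)$.

For a petal $A$ at $x$, let $a$ and $m$ be the numbers of neighbors and non-neighbors of $x$ in $A$. Put
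$$h:=w(x,A)-a,\qquad i:=\mathrm{opt}^-(A),\qquad j:=\mathrm{opt}^-(A+x).$$
Note that $i\le j\le i+h$. In a hierarchy on $A$ or on $A+x$, merging two clusters that meet $A$ never loses. Hence
$$\mathrm{opt}(A)=i,\qquad \mathrm{opt}(A+x)=\min\{w(x,A)+i,\;m+j\}.\tag{2}$$

Let $q(A):=a+h-m$ for petals and $q(A):=w(x,A)$ for other branches. Let $\ell(A):=q(A)$ for perfect petals and $\ell(A):=a-m$ for other petals. Then $p(A)\le\max\{0,q(A)\}$ for all branches, and $a-m\le\ell(A)\le p(A)$ for petals.

**Definition 2.** An element $u$ of a petal $A$ at $x$ is *free* if, for both $Y=A$ and $Y=A+x$ and for all $t\ge1$, the set $N_t:=\{v\in Y-u: w^-(u,v)\ge t\}$ satisfies
$$2\alpha_t+\beta_t\le|N_t|/2.$$
Here $\alpha_t$ counts the pairs in $N_t$ with $w^-<t$, and $\beta_t$ sums $\max\{0,w^--t+1\}$ over the pairs between $N_t$ and $Y\setminus(N_t+u)$.

**Lemma 2.** *Deleting a free element changes neither $i$ nor $j$. At most $\varphi:=\min\{4j,\,4i+2h\}$ elements of $A$ are not free.*

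*Proof.* All costs here refer to $w^-$. Take an optimal hierarchy on $Y-u$. For $t=1,2,\dots$, make each nonempty $N_t$ a $t$-class: raise its inner pairs to at least $t$, and lower the pairs leaving it to at most $t-1$. The result is a hierarchy because the sets $N_t$ are nested.

If $N_t$ met several $t$-classes, this step gains at least $|N_t|-1-2\alpha_t-\beta_t\ge0$. If $N_t$ was a proper subset of one $t$-class, it gains at least $|N_t|-2\beta_t\ge0$. Afterwards $u$ can be inserted at no cost. This proves the first claim.

For the second claim, let $y$ be any hierarchy on $A+x$, and put $\delta(Z):=\sum_{u\in Z}\sum_{v\ne u}|w^-(u,v)-y(u,v)|$. Call a class or singleton $Z$ *bad* if $0<|Z\cap A|\le2\delta(Z)$. Suppose $u\in A$ lies in no bad set. Then $\delta(\{u\})=0$, so $N_t+u=Z\cap Y$ for the $t$-class $Z$ of $u$. Therefore
$$2\alpha_t+\beta_t\le\delta(Z)\le(|Z\cap A|-1)/2\le|N_t|/2,$$
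and $u$ is free.

The maximal bad sets are disjoint. For an optimal $y$, they cover at most $2\delta(A+x)=4j$ elements of $A$. If $y$ is optimal on $A$ and keeps $x$ alone, they cover at most $2\delta(A)=4i+2h$ elements. □

To *trim* a petal $A$ at $x$ means to do one of the following.

- Replace a free neighbor $u$ of $x$ by $w(x,u)-1$ new elements. They have weight 1 to each other, to $x$, and to the rest of $A$.
- Delete a free non-neighbor of $x$, and also delete an edge of weight 1 between $x$ and $A$.

Trimming lowers $w(x,A)$ by one and preserves $m$, $i$, and $j$. Formula (2) remains valid even if no edge to $x$ is left.

## 3. Preprocessing and Data Reduction

A rule is applied only if it changes the instance and no earlier rule applies.

**Rules for Branches.** The search tree algorithm of [8] tests in polynomial time whether an optimum is at most 100, and computes it if so.

**Reduction Rule 1.** *Let $C$ be a component of $G$. If $\mathrm{opt}(C)\le100$, delete $C$ and lower $k$ by $\mathrm{opt}(C)$. Otherwise, if $2\mu(C)<|C|$, lower $k$ by $\mu(C)$ and replace $w$ by $w^-$ on $C$.*

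**Reduction Rule 2.** *Let $A$ be a branch at $x$ with $\mathrm{opt}(A+x)\le100$, and let $c:=\lceil p(A)/M\rceil$. Unless $A$ is perfect with $c$ elements, lower $k$ by $\mathrm{opt}(A+x)$ and replace $A$ by $c$ new elements. All pairs among these and $x$ get weight $M$, except that those containing the last new element get weight $p(A)-(c-1)M$.*

**Reduction Rule 3.** *Let $B$ be a branch at $x$. If $q(B)\le0$, or $q(B)\le\ell(A)$ for another petal $A$ at $x$, delete the edges between $x$ and $B$ and lower $k$ accordingly.*

**Reduction Rule 4.** *If a petal at $x$ can be trimmed after deleting a free non-neighbor of $x$ from it, do both and lower $k$ by one.*

**Reduction Rule 5.** *Suppose a component consists of $x$ and two petals at $x$, at least one of which has $a>m$. If both can be trimmed, trim both and lower $k$ by one.*

**Lemma 3.** *Rules 1–5 are correct.*

*Proof.* Components are independent. In the second case of Rule 1, merging all clusters of a split $C$ gains at least $|C|-1-2\mu(C)\ge0$. Hence $\mathrm{opt}(C)=\mu(C)+\mathrm{opt}^-(C)$.

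The replacement in Rule 2 has cost zero and value $p(A)$, so (1) applies. In Rule 3, either $p(B)=0$ or $p(B)\le p(A)$. By Lemma 1, some optimal hierarchy separates $x$ from $B$.

By (2), Rule 4 lowers $\mathrm{opt}(A+x)$ by one. It preserves $p(A)=\mathrm{opt}(A)+w(x,A)-\mathrm{opt}(A+x)$, so (1) applies again.

In Rule 5, the optimum is the least of three costs: $x$ joins the first petal, the second petal, or neither. The first two costs drop by one and the third drops by two. Since one petal has $a>m$, the third cost exceeded the minimum beforehand. Thus the minimum drops by exactly one. □

Our goal is the inequality $5\,\mathrm{opt}(X)\ge3n$. For a petal $A$ at $x$, define its *surplus* $\mathrm{sur}(A):=3h+5i-m$ and the number $b(A):=3(|A|+1)-5\,\mathrm{opt}(A+x)$. A direct calculation gives
$$5\,(w(x,A)+\mathrm{opt}(A))=3|A|+2q(A)+\mathrm{sur}(A).\tag{3}$$

**Lemma 4.** *If Rules 1–4 do not apply, every petal $A$ has the following properties.*

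*(a) We have $\mathrm{sur}(A)\ge0$. If $A$ is not perfect, then $\mathrm{sur}(A)>20$.*

*(b) If $A$ cannot be trimmed, then $\mathrm{sur}(A)\ge q(A)$.*

*(c) Suppose $p(A)>0$ and $b(A)>2\Delta$ for some $\Delta\ge a-m+1$. Then $a>4j\ge m$, the petal can be trimmed, and $b(A)\le3(a-m+1)-j$.*

*Proof.* We first show that $m\le\varphi$ or $a\le\min\{\varphi,h\}$. If $m>\varphi$, we can delete a free non-neighbor. More than $\varphi$ elements remain, so one of them is free. As Rule 4 does not apply, no neighbor is now free and no edge between $x$ and $A$ has weight 1. Thus $a\le\varphi$ and $a\le h$.

(a) Rule 3 gives $m<a+h$. So in both cases $m\le4i+2h$, and $\mathrm{sur}(A)\ge h+i$. Hence $\mathrm{opt}(A+x)\le m+j\le5i+3h\le5\,\mathrm{sur}(A)$. The claim follows from Rule 2.

(b) No neighbor is free, so $a\le4i+2h$. Hence $\mathrm{sur}(A)-q(A)=2h+5i-a\ge0$.

(c) Since $p(A)>0$, formula (2) gives $b(A)=3(a-m+1)+m-5j$. So $0<b(A)-2\Delta\le a+1-5j$. Together with $a\ge1$, this yields $a>4j\ge\varphi$. Thus some neighbor is free, and $m\le\varphi\le4j$. □

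A component is a *flower* if, for one of its elements $x$, all branches at $x$ are petals.

**Lemma 5.** *If Rules 1–5 do not apply, every flower $C$ satisfies $5\,\mathrm{opt}(C)\ge3|C|$.*

*Proof.* If all petals at $x$ have value zero, then none is perfect and $x$ may stay alone. The claim then follows from (3) and Lemma 4(a). Otherwise, let $A$ be a petal of maximum value. Summing over the other petals $B$, we get
$$5\,\mathrm{opt}(C)-3|C|=\sum_B(2q(B)+\mathrm{sur}(B))-b(A).$$
Suppose this is negative, and let $\Delta:=\sum_Bq(B)$. With $a$ and $m$ referring to $A$, Rule 3 gives $q(B)\ge\max\{1,a-m+1\}$ for each $B$. If there is no $B$, Rule 1 gives $a-m+1\le0$.

In either case Lemma 4(c) applies. So $a>m$, the petal $A$ can be trimmed, and $2\Delta<b(A)\le3(a-m+1)$. Hence there is exactly one $B$. By Rule 5 it cannot be trimmed. Then $2q(B)+\mathrm{sur}(B)\ge3q(B)\ge b(A)$, a contradiction. □

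**The Trunk.** The remaining rules treat each component that is not a flower. To simplify notation, assume that $G$ is such a component. Then every element that has a petal is a cut vertex.

A *pendant* is a petal containing no cut vertex. Pendants are leaf blocks of $G$ without their cut vertices, so they are disjoint. The *trunk* $T$ consists of the elements in no pendant. If a petal $A$ at $x$ contains a cut vertex $u$, then $u$ is the only neighbor of $x$ in $A$, and $A-u$ is a pendant. Therefore
$$\text{no petal is contained in }T.\tag{4}$$

For $x\in T$, let $p(x)$ be the largest value of a pendant at $x$, or zero if there is none. Let $q(x)\ge p(x)$ be the sum of $q(A)$ over the pendants at $x$. The *score* of a hierarchy on $S\subseteq T$ is its gain plus $p(x)$ for each singleton cluster $\{x\}$. Let $f(S)$ be the maximum score.

By Lemma 1, $g(X)=f(T)+\sum_Ag(A)$, where $A$ ranges over the pendants. So a hierarchy of score $f(T)$ extends to an optimal hierarchy on $X$. In the extension, each singleton $x$ with $p(x)>0$ *joins* one pendant of maximum value, and all other pendants are cut off.

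**Reduction Rule 6.** *Let $u,v_1,v_2,v_3,v_4,u'$ be a path on six distinct elements with all edge weights 1, where each $v_t$ has degree two in $G$. Delete $v_2$ and $v_3$, give $v_1v_4$ weight 1, and lower $k$ by one.*

**Reduction Rule 7.** *Let $x,x'\in T$ have the same closed neighborhood $R+x+x'$ in $G[T]$, and let all their trunk edges have weight 1. Suppose each has exactly one pendant, which is perfect and has $|R|$ elements, all attached with weight 1. Delete $x'$, its pendant, and one element of the pendant at $x$. Lower $k$ by $|R|+1$.*

**Lemma 6.** *Rules 6 and 7 are correct.*

*Proof.* For Rule 6, consider such a path with $2c$ inner elements, $c\in\{1,2\}$. Take an optimal hierarchy with the most clusters. If a cluster of size at least three contains an inner element, it contains both neighbors of that element, since otherwise the element could be detached. It therefore contains the whole path. But then the first two inner elements can be detached without loss.

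So inner elements are alone or matched along the path. If $Y$ is the set of all other elements, then $g(X)=c+\max\{g(Y),1+g(Y-u-u')\}$. The rule thus lowers the total weight by two and the maximum gain by one.

For Rule 7, $x$ or $x'$ can be detached without loss of score from any cluster other than $R+x+x'$. In that cluster, they together earn one more than the $2|R|$ they earn as singletons. After the rule, $x$ earns $|R|-1$ as a singleton, one more in the cluster $R+x$, and no more than $|R|-1$ elsewhere.

Their contribution therefore drops by $|R|+1$. The weight of the edges at $x$ and $x'$ drops by $2|R|+2$, and the pendants have no inner cost. So the optimum drops by $|R|+1$. □

**Poor Sets.** Fix $C\subseteq T$. For $P\subseteq C$, put
$$\tau(P):=w(P,T\setminus C),\qquad \mathrm{out}(P):=\tau(P)+\sum_{v\in P}q(v).$$
When $C$ is clear, we write $s:=|C|$, $\mu:=\mu(C)$, $\gamma:=\mathrm{out}(C)$, and $d:=\gamma+2\mu$. The *demand* of $C$ is
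$$\mathrm{dem}(C):=3s-2\gamma-5\mu=3s-2d-\mu.$$

The set $C$ is *poor* if $s\ge2$ and $\mathrm{dem}(C)\ge1$. A poor set has $d\le(3s-1)/2$. In particular, $d\le2s-3$ for $s\ge4$, and $d\le2s-4$ for $s\ge6$. Since $d<2s$, a poor set differs in at most one element from the closed trunk neighborhood of one of its members. Hence all poor sets can be listed in polynomial time.

We next bound what a part of $C$ gains by returning to the rest of $C$.

**Definition 3.** A *piece* is a pair $(C,P)$ where either $C=P=\{x\}$ with $x\in T$, or $C$ is poor and $\emptyset\ne P\subseteq C$. Its *return value* $r(C,P)$ is defined as follows.

For $C=\{x\}$, it is the maximum of $0$ and of $\ell(A)$ over the pendants at $x$. For poor $C=P$, it is $0$. Otherwise, let $K:=C\setminus P$ and put
$$\begin{aligned}
\theta&:=\begin{cases}g(C)&\text{if }|P|=1\text{ and }s\le3,\\ |P||K|+|K|-1-2\mu&\text{otherwise,}\end{cases}\\
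\varepsilon&:=\max_{c=0,1,2,\dots}\min\{|P|c,\;2\tau(K)-|K|c,\;\tau(K)\},\\
\rho(C,P)&:=|P||K|-2\mu(P,K)-\varepsilon.
\end{aligned}$$
If $|K|=1$, let $r(C,P):=\max\{0,\theta-\mathrm{out}(K)\}$. If $|K|\ge2$, let $r(C,P):=\max\{0,\min\{\theta-\mathrm{out}(K),\rho(C,P)\}\}$.

For $P\ne C$, the definition implies
$$r(C,P)\ge|P||K|-d+\mathrm{out}(P).\tag{5}$$
If $|P|=1$, averaging the first two terms in $\varepsilon$ with weights $s-1$ and $1$ gives
$$\varepsilon\le2\tau(K)/s.\tag{6}$$

**Lemma 7.** *Let $(C,P)$ be a piece, let $S\subseteq T$ satisfy $S\cap C=C\setminus P$, and let $y$ be a hierarchy with the single cluster $P$. Then $f(S\cup P)\ge f(S)+\mathrm{gain}(y)+r(C,P)$.*

*Proof.* Take a best hierarchy on $S$. If $P=C$ or $r(C,P)=0$, add $P$ as a new cluster.

Suppose $|K|=1$ or $K$ meets several clusters. Detach all parts of $K$. This loses at most $\mathrm{out}(K)$, even if we also give up the terms $p(v)$ for $v\in K$. Merging the parts with $P$ then gains at least $\theta$. In the case $\theta=g(C)$, all parts are singletons, and we use an optimal hierarchy on $C$ instead.

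Otherwise, $|K|\ge2$ and $K$ lies in one cluster with $c$ further elements. Joining $P$ to $K$ gains $|P||K|-2\mu(P,K)$. We can keep the $c$ elements, losing at most $|P|c$. We can also detach them first, losing at most $\min\{2\tau(K)-|K|c,\tau(K)\}$. The better choice gains at least $\rho(C,P)$ in total. □

Call $v\in C$ *stable* if $\mathrm{out}(v)\le\rho(C,\{v\})$.

**Reduction Rule 8.** *Let $C$ be poor with $s\ge5$ and $d\le2s-4$. Delete the edges between stable elements and their pendants, and give weight 1 to the non-edges between stable elements. If, for some $v\in C$, all of $K=C-v$ is stable and $\mathrm{out}(v)+2\tau(K)<s$, also delete the edges between $K$ and $T\setminus C$. Lower $k$ accordingly.*

**Lemma 8.** *Rule 8 is correct.*

*Proof.* Take a best hierarchy on $T$. If no cluster contains $s-1$ elements of $C$, then at least $2s-4$ pairs of $C$ are separated. Detaching and merging the parts of $C$ gains at least $2s-4-d\ge0$.

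If a single stable element $u$ is separated from the rest of $C$, remove it, losing at most $\mathrm{out}(u)$. Then reunite $C$ as in the last paragraph of the proof of Lemma 7. This loses nothing overall.

Now one cluster contains all stable elements and at least $s-1$ elements of $C$. This justifies the first two changes. For the last change, write this cluster as $P\cup B$ with $P\in\{K,C\}$ and $B\cap C=\emptyset$. If $B\ne\emptyset$, then $\sigma(P,B)\le\mathrm{out}(v)+2\tau(K)-(s-1)\le0$. So $P$ can be detached. □

**Blocked Sets.** The last rule deletes an edge after excluding every cluster that could contain it.

**Definition 4.** Let $e$ be an edge with $e\subseteq Q\subseteq T$. The set $Q$ is *blocked for $e$* if one of the following holds.

1. For some poor $C$, the set $P=C\cap Q$ satisfies $|P|\ge2$ and $\sigma(P,Q\setminus P)<r(C,P)$.
2. Some nonempty family of pieces $(C_t,P_t)$, whose sets $P_t=C_t\cap Q$ are disjoint and do not contain $e$, satisfies one of these conditions:
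   - it has at most eleven pieces, and $W-\nu\le\sum_tr(C_t,P_t)$;
   - all $P_t$ are singletons, and $W\le\sum_tr(C_t,P_t)$.

Here $W$ is the total weight of the pairs separated by detaching all $P_t$ from $Q$, and $\nu$ is the number of non-edges among these pairs.

For a given $Q$, this can be tested in polynomial time. For the singleton condition, give each element its largest available return value. The weight of the edges meeting a set is a submodular function of that set, and submodular functions can be minimized in polynomial time [9]. To minimize over nonempty sets, try each element as a forced member.

Let $H$ be the graph on $T$ formed by the trunk edges that lie inside no poor set. Let $r^*(v)$ be the largest return value of a piece $(C,\{v\})$. Let $U$ be the set of elements $v$ whose weighted degree in $H$ is at least $r^*(v)+2$. Compute an inclusion-minimal minimizer $Z\subseteq U$ of the submodular function
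$$\psi(N):=(\text{weight of the edges of }H[U]\text{ that meet }N)-\sum_{v\in N}r^*(v).$$
Finally, let $\mathcal L$ consist of the closed neighborhoods in $H$ and of all subsets of $T$ that differ from a poor set in at most 15 elements. This list has polynomial size.

**Reduction Rule 9.** *Let $e$ be a trunk edge with an endpoint outside $U\setminus Z$. If every $Q\in\mathcal L$ containing $e$ is blocked for $e$, delete $e$ and lower $k$ accordingly.*

**Lemma 9.** *Rule 9 is correct.*

*Proof.* We first show that all sets $Q\supseteq e$ are blocked. We then show that some optimal hierarchy cuts $e$.

Suppose $Q$ is not blocked. Let $C$ be poor and let $P=C\cap Q$ have at least two elements. Then $\sigma(P,Q\setminus P)\ge r(C,P)\ge0$, so $|P||Q\setminus P|\le2\gamma\le3s-1$. If $|P|\ge s-1$, this gives $|Q\setminus P|\le4$. Otherwise, (5) gives $2s-4\le d$, so $s\le7$. In both cases,
$$|Q\setminus C|\le10\quad\text{and}\quad|C\setminus Q|\le5.\tag{7}$$

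Since $Q\notin\mathcal L$, it follows that $Q$ meets each poor set in at most one element. So all edges inside $Q$ belong to $H$, and each $v\in Q$ satisfies $\sigma(v,Q-v)>r^*(v)$. If $v\notin U$, this forces $Q=N_H[v]\in\mathcal L$. Thus $Q\subseteq U$, and hence $Q$ meets $Z$.

By the minimality of $Z$, we have $\psi(Z)<\psi(Z\setminus Q)$. So the edges inside $Q$ that meet $Z$ weigh less than $\sum_{v\in Q\cap Z}r^*(v)$. This blocks $Q$, a contradiction.

Now suppose that no hierarchy of score $f(T)$ cuts $e$. Choose one whose cluster $Q\supseteq e$ is smallest. If Condition 1 of Definition 4 holds, detaching $P$ and applying Lemma 7 to $S=T\setminus Q$ raises the score, which is impossible. So Condition 2 holds.

Start from $T\setminus Q$, insert the sets $P_t$ one by one using Lemma 7, and add $Q':=Q\setminus\bigcup_tP_t$ with its old hierarchy. The score is at least $f(T)$. If $e\subseteq Q'$, this contradicts the choice of $Q$.

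Otherwise, perform the same insertions with $w(e)$ set to zero, keeping $T$ and $p$ fixed. The proof of Lemma 7 is unaffected, because $e$ is not inside any $C_t$ and meets no $C_t\setminus P_t$. We again reach score at least $f(T)$. Restoring $w(e)$ would increase this score if $e$ lay inside a cluster. So the resulting hierarchy cuts $e$ and has score $f(T)$, a contradiction. □

## 4. A (5k/3)-Element Problem Kernel

We now show that $5\,\mathrm{opt}(X)\ge3n$ when no rule applies. By Lemma 5, we may assume that $G$ is connected and not a flower. Suppose towards a contradiction that $5\,\mathrm{opt}(X)<3n$.

**A Minimal Deficient Family.** Fix a hierarchy $y$ on $T$ of score $f(T)$, together with its extension to $X$. The clusters of $y$ are connected. If a singleton cluster $\{x\}$ joins a pendant $A$, put
$$\mathrm{need}(\{x\}):=b(A)-2\tau(x)-\sum_{B}(2q(B)+\mathrm{sur}(B)),$$
where $B$ ranges over the other pendants at $x$. For every other cluster $C$ of $y$, put
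$$\mathrm{need}(C):=3s-2\gamma-5\,\mathrm{cost}(y|_C)-\sum_B\mathrm{sur}(B)\le\mathrm{dem}(C),$$
where $B$ ranges over the pendants at elements of $C$.

For a family $\mathcal F$ of clusters, let $\mathrm{need}(\mathcal F)$ be the sum of their needs. Let $\mathrm{cut}(\mathcal F)$ be the total weight of the trunk edges that leave some member, each counted once. By (3), the family of all clusters satisfies
$$\mathrm{cut}-\mathrm{need}=5\,\mathrm{opt}(X)-3n<0.$$
Fix an inclusion-minimal family $\mathcal F$ with $\mathrm{cut}(\mathcal F)<\mathrm{need}(\mathcal F)$. For every nonempty $\mathcal F'\subseteq\mathcal F$, minimality gives
$$\mathrm{cut}(\mathcal F)-\mathrm{cut}(\mathcal F\setminus\mathcal F')<\mathrm{need}(\mathcal F').\tag{8}$$
The left side counts the trunk edges that leave a member of $\mathcal F'$ and touch no member of $\mathcal F\setminus\mathcal F'$.

In particular, every member of $\mathcal F$ has positive need, so it is a singleton or poor. For $v\in C\in\mathcal F$, write $r(v):=r(C,\{v\})$, and take $\tau(v)$ and $\mathrm{out}(v)$ relative to $C$. For all other $v\in T$, let $r(v):=0$.

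**Lemma 10.** *Let $C\in\mathcal F$. If $2\le s\le5$, then $C$ has at least two neighbors in $T\setminus C$. If $s\ge6$, it has at least one, and if $z$ is the only one, then $\mu(z,C)\ge\mathrm{dem}(C)$.*

*Proof.* Assume that $C$ has at most one such neighbor $z$.

Let $2\le s\le5$. As $\mathrm{need}(C)\ge1$, we have $\mathrm{cost}(y|_C)\le2$ and $\gamma\le7$. By Lemma 4(a), all pendants at $C$ are perfect. So $C$ with its pendants is a component or a branch at $z$, and its optimum, including $z$, is at most 9. Rule 1 excludes a component. By Rule 2 the branch is perfect, so it equals $C$ and is a petal. This contradicts (4).

Let $s\ge6$. If all elements are stable, Rule 8 makes $C$ a clique without pendants. Then $C$ is a petal or a flower, which is impossible. So some $v$ is unstable. With $K=C-v$, this means $\mathrm{out}(v)\ge s-2\mu(v,K)-\varepsilon$. Hence
$$\mathrm{dem}(C)\le s+2\varepsilon-2\,\mathrm{out}(K)-\mu.$$

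If $z$ exists, then $\mu(z,C)\ge s-1-\mathrm{out}(K)$. It thus suffices to show $\mathrm{out}(K)+\mu\ge1+2\varepsilon$. For $\varepsilon\ge1$, (6) gives $\mathrm{out}(K)\ge3\varepsilon$. For $\varepsilon=0$, the inequality holds because $K$ is not a petal.

If $z$ does not exist, then $\varepsilon=0$ for every element. Two unstable elements would give $\gamma\ge2s-2(\mu+1)$, so $C$ would not be poor. Hence all of $K$ is stable. By Rule 8, $K$ is a petal, contradicting (4). □

The next two lemmas show that return values cover needs, apart from a few exceptions.

**Lemma 11.** *Let $v\in C\in\mathcal F$ satisfy $r(v)<\tau(v)$ and $r(v)<\mathrm{need}(C)$. Then $v$ is of one of two kinds.*

- ***Tight:*** *$C=\{v\}$ and $\mathrm{need}(C)=\tau(v)=r(v)+1$. There is exactly one pendant at $v$. It is perfect and has $r(v)\ge1$ elements, all attached with weight 1. Moreover, $M=1$ or $r(v)=1$.*
- ***Loose:*** *$r(v)=0$ and $\mathrm{out}(v)=\tau(v)=1$, and one of the following holds:*
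  - *$s=2$ and $w(C)=1$;*
  - *$s=3$, $\gamma=4$, and $\mu=0$;*
  - *$s=4$, $\gamma=\tau(C)=3$, and $v$ belongs to the only non-edge of $C$.*

*In the last two cases, $\mathrm{dem}(C)=1$.*

*Proof.* Let $K:=C-v$.

**Case $s=1$.** Since $G$ is not a flower, some branch at $v$ is not a pendant. If $v$ joins no pendant, then $\gamma\ge2$ by (4), and the need is negative. So $v$ joins a pendant $A$.

Rule 3 gives $\tau(v)>\ell(A)\ge a-m$. Apply Lemma 4(c) with $\Delta:=\tau(v)+\sum_{B\ne A}q(B)$, summing over the other pendants at $v$. We obtain
$$\mathrm{need}(C)\le3(a-m+1)-j-2\Delta\le a-m+1\le r(v)+1.$$
Equality must hold throughout. Thus $j=0$, so $m=0$ and $A$ is perfect. Also $\Delta=\tau(v)=a+1$, so there is no other pendant. From $a=r(v)\ge\ell(A)=a+h$ we get $h=0$. Rule 2 gives $a=\lceil a/M\rceil$, so $v$ is tight.

**Case $s=2$.** By Lemma 10 and (4), each element has $\mathrm{out}=\tau=1$. Hence $r(v)=w(C)-1=0$, and $v$ is loose.

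**Case $s=3$.** Lemma 10 gives $\gamma\ge2$, so $\mu=0$ and $\gamma\le4$. By (4), $\mathrm{out}(K)\ge1$, and then (6) gives $\varepsilon\le\mathrm{out}(K)-1$. Hence
$$r(v)\ge3-\mathrm{out}(K)=3-\gamma+\mathrm{out}(v).$$
As $r(v)<\mathrm{out}(v)$, we get $\gamma=4$. Then $\mathrm{dem}(C)=1$, $r(v)=0$, and $\mathrm{out}(v)=1$.

**Case $s\ge4$.** Here $\theta-\mathrm{out}(K)=2s-3-d+\mathrm{out}(v)>r(v)$. With $\mu_v:=\mu(v,K)$, it follows that
$$\mathrm{out}(v)>r(v)\ge s-1-2\mu_v-\varepsilon.$$

If $\varepsilon\ge1$, then (6) yields
$$1\le\mathrm{dem}(C)\le s-\varepsilon(s-2)+4\mu_v-5\mu.$$
This forces $\varepsilon=1$, $\mu=\mu_v\le1$, and $\mathrm{dem}(C)\le2-\mu$. Since $s-2-2\mu\le r(v)<\mathrm{dem}(C)$, we get $s=4$, $\mu=1$, $r(v)=0$, and $\gamma=3$. By (6), $\tau(K)\ge2$. So $v$ is loose.

If $\varepsilon=0$, both $\mathrm{out}(v)$ and $\mathrm{dem}(C)$ are at least $s-2\mu_v$. The bound on the demand reads
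$$2\,\mathrm{out}(v)+2\,\mathrm{out}(K)+3\mu_v+5\mu(K)\le2s.$$
Subtracting the bound on $\mathrm{out}(v)$ twice, or once, gives
$$2\,\mathrm{out}(K)+5\mu(K)\le\mu_v,\qquad \mathrm{out}(v)+2\,\mathrm{out}(K)\le s-\mu_v.$$
As $K$ is not a petal, the first inequality gives $\mu_v\ge2$. Since $C$ is poor and $\gamma\ge1$, it follows that $s\ge5$ and $d\le2s-4$.

The second inequality gives $\gamma<s$. So by (6), the number $\varepsilon_u$ belonging to a piece $(C,\{u\})$ is at most 1. For each $u\in K$ we get
$$\mathrm{out}(u)+2\mu(u,C-u)+\varepsilon_u\le\mathrm{out}(K)+2\mu(K)+3\le\mu_v/2+3\le s-1.$$
The last step uses that $\mu_v$ is an integer below $3s/5$. Thus all of $K$ is stable, and every part of Rule 8 applies. As the instance is reduced, $K$ is a petal, contradicting (4). □

**Lemma 12.** *Let $C$ be poor, let $P\subsetneq C$ with $|P|\ge2$, and let $\emptyset\ne B\subseteq T\setminus C$ satisfy $\sigma(P,B)>r(C,P)$. Then $r(C,P)\ge\mathrm{dem}(C)$, unless $|P|=s-1$ and $|B|=1$.*

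*Proof.* Write $r:=r(C,P)$. If $|P|=s-1$ and $|B|\ge2$, then (5) gives
$$r<2\,\mathrm{out}(P)-2(s-1)\le2r+2d-4(s-1).$$
So $r\ge4s-3-2d\ge\mathrm{dem}(C)$.

If $|P|\le s-2$, then (5) and $\mathrm{out}(P)>r$ give $d>|P||K|\ge2s-4$. Thus $d=2s-3$, $\mathrm{dem}(C)=6-s-\mu$, and $r\ge\mathrm{out}(P)-1$. Also $\mathrm{out}(P)\ge2$, because $\sigma(P,B)>0$. The only remaining case is $s=4$, $\mu=0$, $\mathrm{out}(P)=2$, and $\mathrm{out}(K)=3$. There $\theta=5$ and $\varepsilon\le2$, so $r\ge2=\mathrm{dem}(C)$. □

**The Edges Leaving the Family.** We now use that Rule 9 does not apply.

**Lemma 13.** *Every trunk edge $e$ leaving a member of $\mathcal F$ lies in a set that is not blocked for $e$.*

*Proof.* By Rule 9, it suffices to show that $N:=(U\setminus Z)\cap\bigcup\mathcal F$ is empty. Suppose not, and let $\mathcal F'$ be the members meeting $N$. No edge of $H$ lies inside a member of $\mathcal F$. So each $v\in N$ satisfies $\tau(v)\ge r^*(v)+2\ge r(v)+2$. Such a $v$ is neither tight nor loose, and by Lemma 11, $r^*(v)$ is at least the need of its cluster.

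The edges of $H[U]$ that meet $N$ but not $Z$ are counted on the left side of (8). They therefore weigh less than $\sum_{v\in N}r^*(v)$. Hence $\psi(Z\cup N)<\psi(Z)$, a contradiction. □

Call $z\in T\setminus C$ a *guest* of $C\in\mathcal F$ if $|C|\ge3$ and $\sigma(z,C)>r(z)$. A guest has $w(z,C)>|C|/2$, so it is not loose.

**Lemma 14.** *Let $e$ be a trunk edge leaving a member of $\mathcal F$. Then $e$ connects a member of $\mathcal F$ to one of its guests, or all endpoints of $e$ in $\bigcup\mathcal F$ are loose.*

*Proof.* Take $Q\supseteq e$ from Lemma 13. Consider the pieces $(C,P)$ with $C\in\mathcal F$ and $P=C\cap Q\ne\emptyset$. No such $P$ contains $e$, so each satisfies $\sigma(P,Q\setminus P)>r(C,P)$.

Call $\mathrm{need}(C)-r(C,P)$ the *shortfall* of a piece. By Lemma 11, a piece with $P=\{v\}$ has positive shortfall only if $v$ is loose or tight. For tight $v$, the shortfall is 1.

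If $P=\{v\}$ with $v$ loose, then $Q=e$ and $w(e)=1$. If the other endpoint lies in $\bigcup\mathcal F$, its return value is 0, so it is loose by Lemma 11. The lemma holds in this case, and we now exclude it.

A tight $v\in Q$ has $\sigma(v,Q-v)=\tau(v)$, so $Q$ is its closed trunk neighborhood. Suppose $Q$ contains two tight elements. If $|Q|=2$, they block $Q$, since $w(e)\le2(w(e)-1)$. If $|Q|\ge3$, all their trunk edges have weight 1, because $M=1$ or both have $\tau=2$. Then Rule 7 applies. Hence the pieces with $|P|=1$ have total shortfall at most 1.

By (8), the weight $W$ separated by all our pieces is less than their total need. If all sets $P$ were singletons, $Q$ would thus be blocked. So some $P$ is larger, and by (7) there are at most eleven pieces. Since $Q$ is not blocked, $W-\nu$ exceeds the sum of the return values. Therefore
$$\text{the total shortfall is at least }\nu+2.\tag{9}$$
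In particular, some piece $(C,P)$ with $|P|\ge2$ has positive shortfall. Let $B:=Q\setminus P$. Lemma 12 leaves two cases.

**Case 1: $P=C$.** For $s=2$, Lemma 10 and $\gamma\le2$ give $\sigma(C,B)\le0$. So $s\ge3$. From $s|B|<2\gamma<3s$ we get $|B|\le2$. If $B=\{z\}$, then $z$ is a guest of $C$ because $Q$ is not blocked, and $e$ connects $z$ to $C$.

If $|B|=2$, then $\gamma>s$ and $\nu\ge2s-\gamma\ge\mathrm{dem}(C)$. As just seen, $B$ cannot be an entire member of $\mathcal F$. By Lemma 12, it has no positive shortfall as a proper part of one. So the total shortfall is at most $\nu+1$, contradicting (9).

**Case 2: $P=C-v$ and $B=\{z\}$.** Here $\sigma(z,C)\ge\sigma(z,P)-1\ge r(C,P)+r(z)$. So $z$ is a guest of $C$ unless $r(C,P)=0$.

Assume $r(C,P)=0$. Then $\mathrm{out}(v)+2\mu\ge s-1$, which gives
$$\mathrm{dem}(C)\le s+2-2\,\mathrm{out}(P).$$
Since $\sigma(z,P)>0$, we have $2\,\mathrm{out}(P)\ge s$, so $\mathrm{dem}(C)\le2$. Now $\nu=0$: this follows from (9) if $z$ is not tight, and from the description of $Q$ above if it is.

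Thus $\mathrm{out}(P)\ge s-1$. This forces $s=3$, $\mathrm{dem}(C)=1$, and $\mathrm{out}(P)=2$. By (9), $z$ is tight. Then $P$, $z$, and the pendant at $z$ form a branch $A$ at $v$ with $\mathrm{opt}(A+v)\le\mathrm{cost}(y|_C)+2\le4$. It is not perfect, because $z$ and $v$ are not adjacent. This contradicts Rule 2. □

**Lemma 15.** *If no rule applies, then $3n\le5\,\mathrm{opt}(X)$.*

*Proof.* We contradict the choice of $\mathcal F$ by charging all its needs to the edges counted in $\mathrm{cut}(\mathcal F)$. A *bundle* is the set of edges between a member of $\mathcal F$ and one of its guests. There are three types of members.

**Type 1: $C$ contains a guest.** Choose one element $z\in C$ and one member $C'$ of which $z$ is a guest. By Lemma 11, $\mathrm{need}(C)\le r(z)+1\le\sigma(z,C')$. Charge $\mathrm{need}(C)$ to this bundle. By Lemma 14, every singleton in $\mathcal F$ has Type 1.

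**Type 2: $s=2$.** Both elements have $\mathrm{out}=\tau=1$, so neither is a guest. By Lemma 14, both are loose. Charge 1 to each of the two edges leaving $C$. This covers $\mathrm{dem}(C)=2$.

These edges lie in no bundle. None is charged twice, since two adjacent members of Type 2 would form a path of four degree-two elements with unit weights. Such a path lies in a four-element component, forms a branch to which Rule 2 applies, or triggers Rule 6.

**Type 3: $s\ge3$ and $C$ contains no guest.** For each guest $z$ of $C$, charge $\mu(z,C)$ to its bundle. We show that this covers $\mathrm{dem}(C)$. By Lemma 14, every trunk edge leaving $C$ ends in a guest of $C$ or starts at a loose element.

If $C$ has two or more guests, then $\gamma>s$, and the charge is at least $2s-\gamma\ge\mathrm{dem}(C)$.

Suppose $C$ has exactly one guest $z$. If $z$ is its only neighbor in $T\setminus C$, Lemma 10 applies. Otherwise some loose element of $C$ is not adjacent to $z$, and $\mu(z,C)\ge1=\mathrm{dem}(C)$.

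It remains to exclude that $C$ has no guest. Then all trunk edges leaving $C$ start at loose elements. By Lemmas 10 and 11, $s\le4$ and there are at least two loose elements. For $s=4$, $\tau(C)=3$ requires three loose elements. But only the two ends of the non-edge can be loose.

For $s=3$, there are exactly two loose elements, and the third element $u$ has $\tau(u)=0$ and $q(u)=2$. The pendants at $u$ are perfect by Lemma 4(a). By Rule 3, there is only one, it has $\ell=2$, and $w(u,C-u)\ge3$. So the triangle $C$ has an edge of weight at least 2, and $g(C)\ge4$. A loose element $v$ then has $\varepsilon=0$ and $r(v)\ge\min\{4-3,2\}=1$, a contradiction.

**No edge set is overcharged.** The bundle between $z$ and $C$ receives at most $\sigma(z,C)+\mu(z,C)=w(z,C)$. Two charged bundles can overlap only if they belong to a guest $z\in C'$ of $C$ and a guest $z'\in C$ of $C'$. Then $C$ and $C'$ both have Type 1, so no third charged bundle overlaps these two.

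The two bundles share only the edge $zz'$, and together they receive at most $\sigma(z,C)+\sigma(z',C')$. Their union can pay this unless $w(z,z')>\mu(z,C)+\mu(z',C')$. In that case,
$$w(C,C')\ge w(z,z')+(|C|-1-\mu(z,C))+(|C'|-1-\mu(z',C'))\ge|C|+|C'|-1.$$
The smaller of $C$ and $C'$ would then not be poor.

Hence $\mathrm{need}(\mathcal F)\le\mathrm{cut}(\mathcal F)$, the desired contradiction. □

**Theorem 1.** *For every $M\ge1$, M-Hierarchical Tree Clustering has a problem kernel with at most $5k/3$ elements. It can be computed in $O(Mn^3)+(k+M)^{O(1)}$ time.*

*Proof.* First reduce the instance to $O(k^2)$ elements in $O(Mn^3)$ time [8]. Then apply Rules 1–9 exhaustively. Reject if $k$ becomes negative, or if the final instance has $3n>5k$. Correctness and the size bound follow from Lemmas 3, 6, 8, 9, and 15.

Each rule can be tested and applied in polynomial time, and none increases $k$. Each application lowers the triple $(k,n,w(X))$ lexicographically. Only Rules 4 and 5 can increase $n$. They do so by at most $2M$, and they lower $k$. Hence $n$, $w(X)$, and the number of applications are all bounded by $(k+M)^{O(1)}$. □

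**Corollary 1.** *Unweighted Cluster Editing has a problem kernel with at most $5k/3$ vertices.*

## 5. Conclusion

Hierarchical Tree Clustering has a kernel with $5k/3$ elements at every depth. No rule uses the value of $k$ to decide whether it applies, so the rules also reduce the problem of computing the optimal error.

The result is theoretical. The polynomial in the running time has large degree and large constants, and we have not implemented the rules. It would be useful to reach the same size in cubic time. Another question is whether $3k/2$ elements are possible. With the present method, this would require rules for two-element clusters with three outgoing edges, as well as a sharper count of free elements.
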